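# A sharp asymptotic limit on blind identification of generic underdetermined mixtures via local Gaussian modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local Gaussian model describes source coefficients as Gaussian variables with free variances. We ask for how many sources it determines an unknown mixing matrix when the variances have an unknown joint law and are drawn anew in each bin. For generic mixing matrices and a large number $I$ of channels, we prove a sharp threshold at $(1+o(1))I^2/\sqrt{12}$ sources for real mixtures and $(1+o(1))I^2/\sqrt2$ for complex ones. Below it, the moments of orders two and four identify the matrix, among those of the same size, for an open dense set of variance laws. Above it, for a dense set of variance laws, a continuum of mixing matrices produce exactly the same mixture distribution.

## 1 Introduction

A mixture of $J$ sources recorded on $I$ channels is commonly written in each time-frequency bin as

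$$x=As, \tag{1}$$

and it is called underdetermined when $J>I$. Vincent, Arberet and Gribonval [1] separated such mixtures by treating the entries of $s$ as independent centered Gaussian variables whose variances depend on the bin. They pointed out that the number of sources this model can handle in a bin should be governed by the dimension of the space of covariance matrices, which is quadratic in $I$. They took $A$ as known. Later methods estimate the spatial parameters together with the variances [2]. This raises a basic question: if the variances are really free, do the data determine $A$?

Existing answers need more structure. Clustering methods rely on bins in which one source is alone [3,4]. Underdetermined independent component analysis requires independent sources [5,6], which excludes sources that grow loud together. Second-order methods require several covariance matrices, each shared by many observations [7,8]. Dependent sources have been treated for invertible mixing matrices [9,10,11] and for data from several domains [12]. The closest of these results is that of Mesters and Zwiernik [11], who identify a square mixing matrix from the moments of sign-symmetric sources.

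We remove these assumptions. Each bin brings $I$ observations and $J$ new unknown variances, which may be dependent across sources. We show that quadratically many sources can nevertheless be identified, for generic matrices and generic variance laws, and we find the leading constant at which this breaks down.

The main step is to compute the dimension of the space spanned by the pairwise products of the source covariances, viewed as quadratic forms. Dimensions of this kind need not agree with a parameter count, even for generic quadratic forms [13]. In an antisymmetric analogue arising in tensor decomposition [14], Dastidar, Weicht and Wein [15] proved the constant $1/2$ where the count predicts $1/\sqrt2$. We obtain our dimension to leading order from free probability, then use two symmetry arguments to turn this estimate into exact rank statements.

Section 2 states the result and Section 3 relates it to two rank conditions. These conditions are established in Section 4. The two halves of the result are derived in Sections 5 and 6, and Section 7 lists open questions.

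## 2 Blind local Gaussian modeling

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $A\in\mathbb K^{I\times J}$ have nonzero columns $a_j$. The real case describes an instantaneous mixture under a real transform. The complex case describes one frequency of a convolutive mixture in the narrowband approximation. The sources are

$$s_j=\sqrt{v_j}\,g_j, \tag{2}$$

where the $g_j$ are independent standard Gaussian variables, circular if $\mathbb K=\mathbb C$. The vector $v$ is independent of $g$ and has an arbitrary law $\nu$ on $[0,\infty)^J$. The observed bins are independent copies of $x$, whose law is denoted by $P_{A,\nu}$.

We say that $A$ is *identifiable at $\nu$* if $P_{A',\nu'}=P_{A,\nu}$, for any $I\times J$ mixing matrix $A'$ and any law $\nu'$, implies that $A'$ equals $A$ up to the order and scaling of its columns. Competing models with fewer sources are included, since variances may vanish.

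Let $\mathcal P$ be the set of variance laws with finite second moments. We give it the quadratic Wasserstein topology, that is, weak convergence together with convergence of second moments. For $\nu\in\mathcal P$, put $m=\mathbb E v$ and $C=\mathbb E vv^T$. A property holds for *generic* $A$ if it holds outside the zero set of a nonzero polynomial in the real coordinates of $A$. Finally, set

$$(D,r)=\big(I(I+1)/2,\ 3\big)\ \text{ if }\mathbb K=\mathbb R,\qquad (D,r)=(I^2,\ 2)\ \text{ if }\mathbb K=\mathbb C. \tag{3}$$

**Theorem 1.** *For every $\varepsilon\in(0,1)$, the following holds for all sufficiently large $I$.*

*(a) Let $J\le(1-\varepsilon)D/\sqrt r$. For generic $A$, there is a nonzero polynomial $\Delta_A$ such that $A$ is identifiable at every $\nu\in\mathcal P$ with $\Delta_A(m,C)\ne0$. These laws form an open dense subset of $\mathcal P$. At each of them, matching the moments of orders two and four over $N$ bins estimates the source directions consistently, with error $O_P(N^{-1/2})$ if $\mathbb E\|v\|^4<\infty$.*

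*(b) Let $J\ge(1+\varepsilon)D/\sqrt r$. For generic $A$, there is a dense set of laws $\nu\in\mathcal P$, with smooth compactly supported densities, at which $A$ is not identifiable. For each of them, a continuum of inequivalent pairs $(A',\nu')$ accumulating at $(A,\nu)$ satisfy $P_{A',\nu'}=P_{A,\nu}$.*

Part (b) concerns the whole distribution of $x$. It shows that no estimator can be consistent throughout a neighborhood of any pair $(A,\nu)$. It does not exclude identification at special laws, such as those under which every source is sometimes alone.

The threshold also measures the benefit of the neighborhoods used in [1]. If two conditionally independent observations $x_1,x_2$ share the same $v$, then $\mathbb E[x_1x_1^H\otimes x_2x_2^H]$ reveals the span of the matrices $a_ja_j^H$ whenever $C$ is invertible. The trisecant lemma recalled below then identifies up to $D-O(I)$ generic sources. This is the familiar second-order regime. It includes real mixtures of circular complex coefficients, whose real and imaginary parts form such a pair. Giving up shared variances thus costs asymptotically a factor $\sqrt r$ in the number of sources.

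## 3 Interpretation as a rank problem

Associate with source $j$ the form $q_j(u)=|u^Ha_j|^2$ on $\mathbb K^I$. Conditioning on $v$ gives

$$\mathbb E|u^Hx|^2=\sum_j m_jq_j(u),\qquad \frac1r\,\mathbb E|u^Hx|^4=\sum_{i,j}C_{ij}\,q_i(u)q_j(u). \tag{4}$$

We study these equations over the complex numbers.

* In the real case, $F_d$ denotes the space of complex forms of degree $2d$ in $z=(z_1,\dots,z_I)$. An *atom* is the square of a nonzero linear form, and $G=GL_I(\mathbb C)$.
* In the complex case, we replace $\bar u,u$ by independent variables $z,z'$. Then $F_d$ is the space of forms of bidegree $(d,d)$. An atom is a nonzero product $\ell(z)\ell'(z')$ of linear forms, and $G=GL_I(\mathbb C)\times GL_I(\mathbb C)$.

In both cases $G$ acts by substitution, and the forms of any fixed degree or bidegree make up an irreducible $G$-module. We have $\dim F_1=D$. The dimension of $F_2$ is $\binom{I+3}4$ or $\binom{I+1}2^2$, so that

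$$\dim F_2=(1+o(1))\frac{D^2}{2r}. \tag{5}$$

The atoms form a single $G$-orbit $X$, which is smooth and irreducible of dimension $t=I$ or $t=2I-1$. Its tangent space at $q$ is denoted by $T_q$ and contains $q$. The physical atoms $|u^Ha|^2$ are Zariski dense in $X$. Hence a statement that holds for Zariski-generic tuples of atoms also holds for generic $A$.

Let $L$ be the span of atoms $q_1,\dots,q_J$, and let $L^d$ be the span of their products of $d$ factors. We consider two conditions.

**(R1)** If $\sum_{i<j}c_{ij}q_iq_j+\sum_jq_jh_j=0$ with $c_{ij}\in\mathbb C$ and $h_j\in T_{q_j}$, then all $c_{ij}$ and all $h_j$ vanish.

**(R2)** $L^2=F_2$.

Each is a maximal rank condition, so it holds generically as soon as it holds for one tuple.

We also use the trisecant lemma [16, Prop. 2.6]: if an irreducible nondegenerate complex projective variety has codimension $c$, the span of at most $c$ generic points of the variety meets it only in those points. Thus, for $J\le D-t$ generic atoms, the only atoms in $L$ are multiples of the $q_j$.

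## 4 Rank of the products of source covariances

We show that (R1) holds below the threshold and (R2) above it. Only the statements of Lemmas 4 and 5 are needed in later sections.

The first lemma is a computation with random product vectors, in the spirit of [17] and of the tensor models for mixed classical and free independence in [18]. We use the standard combinatorics of free probability [19]. We also use the following consequence of [20, Thm. 7.4]: for probability measures on $[0,\infty)$, free additive convolution satisfies

$$(\mu\boxplus\mu')(\{0\})=\max\{0,\ \mu(\{0\})+\mu'(\{0\})-1\}. \tag{6}$$

**Lemma 1.** *Let $r\in\{2,3\}$ and $\alpha=r^{-1/2}$. For each pair $e\subset\{1,2,3,4\}$, let $L_e$ be spanned by $p=\lfloor\alpha b^2\rfloor$ generic product vectors in the two factors of $(\mathbb C^b)^{\otimes4}$ indexed by $e$. For any $r$ distinct perfect matchings $\{e,\bar e\}$, the sum of the spaces $L_e\otimes L_{\bar e}$ has dimension $(1-o(1))b^4$ as $b\to\infty$.*

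*Proof.* The generic dimension is the maximal one, so it suffices to consider a random choice. Take product vectors $\xi_{ei}\otimes\xi'_{ei}$, $1\le i\le p$, whose factors are independent circular Gaussian vectors with covariance $\mathrm{Id}/b$. Let

$$W_e=\sum_{i=1}^p\xi_{ei}\xi_{ei}^H\otimes\xi'_{ei}\xi_{ei}'^H$$

act on the factors in $e$, and as the identity on the other two. The matrix $W_eW_{\bar e}$ is positive semidefinite with range $L_e\otimes L_{\bar e}$. The space in the statement is therefore the range of $Y=\sum W_eW_{\bar e}$, where the sum is over the $r$ matchings.

Put $\tau=b^{-4}\,\mathbb E\operatorname{tr}$ and expand $\tau(W_{e_1}\cdots W_{e_k})$. Group the terms by the partition $\pi$ of $\{1,\dots,k\}$ that records which positions use the same index $(e,i)$. The label $e$ is constant on each block, and there are $(1+o(1))(\alpha b^2)^{|\pi|}$ terms with such a partition. The contribution of each term factorizes over the four tensor factors.

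Consider one factor, acted on by $h\ge1$ positions that form $c$ blocks. By Wick's formula, its expected normalized trace is

$$\sum_\sigma b^{\,\#(\gamma\sigma^{-1})-h-1}.$$

Here $\sigma$ ranges over the permutations of the $h$ positions that preserve each block, $\gamma$ is the increasing full cycle, and $\#$ counts cycles. We have $\#\sigma+\#(\gamma\sigma^{-1})\le h+1$, with equality exactly when the cycles of $\sigma$ are increasing and form a noncrossing partition [19, Lecture 23]. Since $\#\sigma\ge c$, the sum is $(1+O(1/b))b^{-c}$ if the $c$ blocks do not cross, and $O(b^{-c-1})$ otherwise.

Each block of $\pi$ acts on two factors. It follows that

$$\lim_{b\to\infty}\tau(W_{e_1}\cdots W_{e_k})=\sum_\pi\alpha^{|\pi|}, \tag{7}$$

where the label is constant on each block of $\pi$, and two blocks may cross only if their labels are disjoint.

Join two blocks when they cross. The connected components form a noncrossing partition, and every partition arises exactly once from a noncrossing partition together with a connected partition of each of its blocks [21]. Comparing (7) with the free moment-cumulant formula, we see that the limiting free cumulants are the sums (7) restricted to connected $\pi$. A connected $\pi$ involves labels from a single matching. Mixed cumulants between different matchings thus vanish, so the matrices $W_eW_{\bar e}$ are asymptotically free [19, Lecture 11].

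By (7), each $W_e$ has as its limit the Marchenko–Pastur law of rate $\alpha$, which has mass $1-\alpha$ at zero. The matrices $W_e$ and $W_{\bar e}$ are independent and act on different factors. The limit law $\mu$ of their product is therefore that of a product of two independent such variables, and $\mu(\{0\})=1-\alpha^2=1-1/r$.

The mean spectral measure of $Y$ converges in moments to the compactly supported law $\mu^{\boxplus r}$, hence also weakly. By (6), this law has no mass at zero. Since $\{0\}$ is closed, the portmanteau theorem gives $\mathbb E\dim\ker Y=o(b^4)$. ∎

From now on, let $J_*=\lfloor D/\sqrt r\rfloor$.

**Lemma 2.** *For $J_*$ generic atoms, $L^2$ has codimension $o(I^4)$ in $F_2$.*

*Proof.* Fix $n\ge4$ and form $n$ disjoint groups of $b=\lfloor I/n\rfloor$ channel indexes. Let $p$ be as in Lemma 1. In each case we construct at most $J_*$ atoms.

In the real case, take for each pair of groups $p$ atoms $(\ell+\ell')^2$, where $\ell$ and $\ell'$ are generic linear forms in the respective groups. Project $L^2$ onto the monomials that involve four distinct groups. A product of two atoms attached to disjoint pairs projects to four times the product of their four linear forms. For each set of four groups, the projection thus contains the space of Lemma 1 with three matchings. Different sets involve different monomials, so

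$$\dim L^2\ge(1-o(1))\tbinom n4b^4.$$

In the complex case, take $p$ generic atoms $\ell(z)\ell'(z')$ for each choice of a group of $z$ variables and a group of $z'$ variables. Two groups of $z$ variables and two groups of $z'$ variables can be matched in two ways. Lemma 1 now gives

$$\dim L^2\ge(1-o(1))\tbinom n2^2b^4.$$

In both cases the generic dimension is at least $(1-O(1/n)-o(1))\dim F_2$. Since $n$ is arbitrary, the claim follows. ∎

The next lemma is the stationarity argument of Ådlandsvik [22], in the invariant form used by Blomenhofer and Casarotti [23]. We include its proof.

**Lemma 3.** *Let $E$ be an irreducible $G$-module, $S\subset E$ a subspace of dimension $s$, and $g_1,g_2,\dots$ generic elements of $G$. If the sum $g_1S+\dots+g_nS$ is not direct, then $g_1S+\dots+g_{n+s}S=E$.*

*Proof.* Let $d_k$ be the generic dimension of

$$Z(g_1,\dots,g_k)=S\cap(g_1S+\dots+g_kS).$$

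The hypothesis gives $1\le d_{n-1}\le d_n\le\dots\le s$. Hence $d_k=d_{k+1}\ge1$ for some $k<n+s$. For this $k$, the spaces $Z(g_1,\dots,g_k)$ and $Z(g_2,\dots,g_{k+1})$ both equal $Z(g_1,\dots,g_{k+1})$. Repeating this replacement $k$ times shows that $Z(g_1,\dots,g_k)$ equals a fixed nonzero space $Z_0$ on a dense open set of tuples.

Fix a tuple in that set. For generic $g$, the tuple $(gg_1,\dots,gg_k)$ also lies in it, so $g^{-1}Z_0\subset g_1S+\dots+g_kS$. These translates of $Z_0$ span a nonzero submodule, which must be $E$. ∎

We now remove the error term in Lemma 2. Below the threshold, symmetry among the sources makes a single relation generate too many others.

**Lemma 4.** *If $J\le(1-\varepsilon)D/\sqrt r$ and $I$ is large enough, generic atoms satisfy (R1).*

*Proof.* Suppose that generic $J$-tuples admit a relation as in (R1) with some $c_{ij}\ne0$. The tuples admitting one for a given pair $(i,j)$ form a constructible set. By symmetry, generic tuples then admit one with $c_{12}\ne0$.

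Take $J_*$ generic atoms. For every pair $J-2<k<l\le J_*$, apply this property to the tuple $(q_k,q_l,q_1,\dots,q_{J-2})$. It expresses $q_kq_l$ through the spaces $q_jT_{q_j}$ and through products having at least one index at most $J-2$. As $q_j^2\in q_jT_{q_j}$, the span of all products of the $J_*$ atoms has dimension at most

$$\binom{J_*}2-\binom{J_*-J+2}2+tJ_*.$$

By (5), this is at most $(1-\varepsilon^2+o(1))\dim F_2$, which contradicts Lemma 2. Hence all $c_{ij}$ vanish.

It remains to show that $\sum_jq_jT_{q_j}$ is direct. Its summands are generic translates of one subspace of dimension $t$. If the sum were not direct, Lemma 3 would give $\dim F_2\le(J+t)t=O(I^3)$, which is false for large $I$. ∎

Above the threshold, symmetry among the channels allows the missing forms to be supplied by a few extra atoms. The fixed point argument used for this is a weak form of Green's hyperplane restriction theorem [24].

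**Lemma 5.** *If $J\ge(1+\varepsilon)D/\sqrt r$ and $I$ is large enough, generic atoms satisfy (R2).*

*Proof.* Let $L_0$ be spanned by $J_*$ generic atoms. We first note that its products with linear forms span all cubics in the real case, and all forms of bidegrees $(2,1)$ and $(1,2)$ in the complex case. Indeed, each of these irreducible modules has dimension $I\,(D/r+O(I))$, and each atom contributes a subspace of dimension $I$. By Lemma 3, $D/r+O(I)<J_*$ atoms suffice. The same property holds for $gL_0$, for every $g\in G$.

Let $w=o(I^4)$ be the codimension of $L_0^2$, and choose $k=o(I)$ with $k^4/24>w$. Let $U_d\subset F_d$ be spanned by the monomials that contain a variable of index at most $k$. The previous paragraph shows that

$$U_1\cdot gL_0=U_2\qquad\text{for all }g\in G. \tag{8}$$

We claim that $g(L_0^2)+U_2=F_2$ for some $g$. Consider the subspaces $Z\subset F_2$ of codimension $w$ such that $gZ+U_2\ne F_2$ for all $g$. They form a closed $G$-stable subset of a Grassmannian. Borel's theorem states that a connected solvable group acting on a nonempty projective variety has a fixed point. If the claim were false, our subset would therefore contain a space $Z$ that is invariant under triangular substitutions.

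Such a space is spanned by monomials. With the appropriate choice of triangular group, it is closed under replacing a variable in a monomial by one of larger index. Since $Z+U_2\ne F_2$, some monomial whose indexes all exceed $k$ is missing from $Z$. Then every monomial whose indexes are all at most $k$ is missing too. There are at least $k^4/24>w$ of those, a contradiction. This proves the claim.

By (8) and the claim, $(gL_0+U_1)^2=F_2$. The space $U_1$ lies in the span of $2kI$ atoms: its monomials are atoms in the complex case, and $4z_iz_j=(z_i+z_j)^2-(z_i-z_j)^2$ in the real case. Thus (R2) holds for some $J_*+o(I^2)$ atoms, and it persists when atoms are added. ∎

## 5 Identification below the threshold

Condition (R1) implies that the fourth moments leave finitely many candidate matrices. The second moments then select one of them.

**Lemma 6.** *Suppose that $J\le D-t$ and that (R1) holds generically. On $X^J\times\mathbb C^J\times\mathrm{Sym}_J(\mathbb C)$, define*

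$$\Psi(q,m,C)=\Big(\sum_jm_jq_j,\ \sum_{i,j}C_{ij}q_iq_j\Big).$$

*At a generic point, the kernel of $d\Psi$ consists of the infinitesimal source rescalings, and every point with the same image is obtained by permuting and rescaling the sources.*

*Proof.* Let $\Phi(q,C)$ be the second component of $\Psi$. It is invariant under the free action of $(\mathbb C^*)^J$ given by $q_j\mapsto\lambda_jq_j$ and $C_{ij}\mapsto C_{ij}/(\lambda_i\lambda_j)$. At $C=\mathrm{Id}$, its differential is

$$\sum_{i,j}\dot C_{ij}q_iq_j+2\sum_jq_j\dot q_j.$$

By (R1), the kernel is given by $\dot C_{ij}=0$ for $i\ne j$ and $2\dot q_j=-\dot C_{jj}q_j$. It has the minimal possible dimension $J$, so the same is true at generic $(q,C)$. Generic $q_j$ are linearly independent, and the statement about $d\Psi$ follows.

The domain of $\Phi$ is irreducible. By the fiber dimension theorem, the whole fiber through a generic $(q,C)$ has dimension $J$. It is a union of rescaling orbits of dimension $J$, hence of finitely many. Only finitely many spans $L'$ therefore occur among its points $(q',C')$.

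For each such $L'$ that does not contain $L$, the condition $\sum_jm_jq_j\in L'$ confines $m$ to a proper subspace. Now consider the set of triples $(q,m,C)$ that share their image under $\Psi$ with a triple whose span does not contain $L$. This set is constructible by Chevalley's theorem. Its slice over a generic $(q,C)$ is not dense, so it lies in a proper subvariety.

Outside this subvariety, any competing triple has $L'\supset L$. Its $J$ atoms are then a basis of $L$. By the trisecant lemma they are the $q_j$, up to order and scaling. Finally, $m$ and $C$ are determined because the $q_j$, and the products $q_iq_j$ with $i\le j$, are linearly independent. ∎

This leads to the following estimator, in which forms are compared in any fixed norm.

**Algorithm 1**

1. Compute the empirical versions $\widehat M$ of the two left-hand sides of (4) over the $N$ bins.
2. Minimize $\|\Psi(q',m',C')-\widehat M\|$ over physical atoms $q'_j$ with $\|a'_j\|=1$, nonnegative vectors $m'$, and symmetric matrices $C'$ with nonnegative entries.
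3. Return the directions of the vectors $a'_j$.

*Proof of Theorem 1(a).* Lemmas 4 and 6 apply for large $I$. Choose a polynomial that vanishes on the exceptional set of Lemma 6 but not on the whole domain. Since physical atoms and real pairs $(m,C)$ are Zariski dense, its squared modulus restricts, for generic $A$, to a nonzero real polynomial $\Delta_A(m,C)$.

Suppose that $\Delta_A(m,C)\ne0$ and $P_{A',\nu'}=P_{A,\nu}$. The fourth moments of $x$ are finite and the columns of $A'$ are nonzero, so $\nu'\in\mathcal P$. Equation (4) and Lemma 6 then give identifiability.

The condition $\Delta_A\ne0$ is open in $\mathcal P$. The set of attainable pairs $(m,C)$ is convex and lies in no affine hyperplane, so it has nonempty interior, and some law $\nu_1$ satisfies the condition. For any $\nu$, the value of $\Delta_A$ at $(1-\eta)\nu+\eta\nu_1$ is a nonzero polynomial in $\eta$. This proves density.

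It remains to analyze Algorithm 1. The integral of $q'_iq'_j$ over the unit sphere is bounded below by a positive constant, and so is that of $q'_j$. Since the coefficients are nonnegative, $\Psi$ is proper on the domain of step 2. In particular a minimizer exists.

On that domain, the preimages of the true moments $M$ are the permutations of the true normalized parameter. The normalization excludes rescalings, so $d\Psi$ is injective at each of them. Properness and the immersion theorem show that any parameter whose image is close enough to $M$ lies within $O(\|\Psi-M\|)$ of one of these preimages. The minimizer satisfies $\|\Psi-M\|\le2\|\widehat M-M\|$. The right-hand side tends to zero by the law of large numbers. It is $O_P(N^{-1/2})$ when $\mathbb E\|v\|^4<\infty$, since $x$ then has finite eighth moments. ∎

The identification argument used Gaussianity only through the shape of (4). That shape persists, with suitable nonnegative coefficients $C_{ij}$, for all sources with finite fourth moments whose joint law is invariant under separate changes of sign, or of phase in the complex case. Generic identification therefore extends to this larger class.

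## 6 Indistinguishable mixtures above the threshold

Assume that $I\ge2$ and that $A$ satisfies (R2). Then $LF_1=F_2$, and induction gives $L^d=F_d$ for every $d\ge2$. We must pass from this statement about moments to an exact equality between mixtures with nonnegative variance laws.

Write $q(u)=(q_1(u),\dots,q_J(u))$. Up to a fixed rescaling of $u$, the characteristic function of $P_{A,\nu}$ is

$$\Lambda_{A,\nu}(u)=\int e^{-\langle v,q(u)\rangle}\,d\nu(v). \tag{9}$$

We use the same notation for signed densities. Let $\Omega=(0,\infty)^J$, fix $m\in\Omega$, and consider the matrices

$$A'=A\operatorname{Diag}(m)^{1/2}\,O\operatorname{Diag}(m)^{-1/2}, \tag{10}$$

where $O$ is orthogonal or unitary, according to $\mathbb K$, and close to the identity. Their forms satisfy $\langle m,q'\rangle=\langle m,q\rangle$.

Call a real function $\psi\in C_c^\infty(\Omega)$ *transferable* if, for all $O$ close enough to the identity, there is a real function $\psi'\in C_c^\infty(\Omega)$ such that:

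* $\Lambda_{A',\psi'}=\Lambda_{A,\psi}$;
* the supports of the $\psi'$ lie in one compact subset of $\Omega$;
* $\psi'\to\psi$ uniformly as $O\to\mathrm{Id}$.

Transferable functions form a vector space. To exhibit some, define a *bump* as a function

$$\chi(v)=(\det B)^{-1/2}\,\phi\big((v-\lambda m)^TB^{-1}(v-\lambda m)\big). \tag{11}$$

Here $\lambda>0$, the matrix $B$ is real positive definite, and $\phi$ is a smooth real function on $\mathbb R$ that vanishes on $[1,\infty)$. We require the closed ellipsoid on which the argument of $\phi$ is at most one to lie in $\Omega$.

The interiors of these ellipsoids cover $\Omega$. Indeed, given $v\in\Omega$, choose $\lambda$ so large that $2\lambda m-v\in\Omega$. A thin ellipsoid centered at $\lambda m$, slightly longer than the segment joining these two points, contains $v$ and lies in $\Omega$.

**Lemma 7.** *If $\chi$ is a bump and $|\beta|\ne1$, then $\partial^\beta\chi$ is transferable. A nonnegative bump can be transferred to nonnegative bumps.*

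*Proof.* By rotational symmetry and integration by parts,

$$\int e^{-\langle v,w\rangle}\,\partial^\beta\chi(v)\,dv=w^\beta\,e^{-\lambda\langle m,w\rangle}\,H_\phi(w^TBw), \tag{12}$$

where the function $H_\phi$ does not depend on $B$ or $\lambda$.

For $d\ge2$, the substitution $P\mapsto P(q)$ maps the real homogeneous polynomials of degree $d$ onto the real-valued elements of $F_d$. Surjectivity persists for $q'$ near $q$, with a right inverse that depends continuously on $q'$. For each such $P$ we can therefore find $P'$, homogeneous of the same degree, with

$$P'(q')=P(q)\qquad\text{and}\qquad P'\to P\ \text{ as }O\to\mathrm{Id}.$$

Apply this to $w^TBw$ to obtain a symmetric matrix $B'\to B$. For $O$ close to the identity, $B'$ is positive definite and defines a bump $\chi'$ with the same $\phi$ and $\lambda$. Since $\langle m,q'\rangle=\langle m,q\rangle$, formula (12) shows that $\chi'$ is a transfer of $\chi$. It is nonnegative if $\chi$ is. For $|\beta|\ge2$, apply the same construction also to $P(w)=w^\beta$. Then $P'(\partial)\chi'$ is a transfer of $\partial^\beta\chi$. ∎

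**Lemma 8.** *Let $f\in C_c^\infty(\Omega)$ be a probability density with mean $m$, and let $h$ be continuous and positive on $\Omega$. For every $\eta>0$, there is a transferable $\psi$ with $|\psi-f|\le\eta h$.*

*Proof.* Equip $C_c^\infty(\Omega)$ with the norm $\sup|\psi|/h$. By the Hahn–Banach theorem, it suffices to show that a continuous linear functional $\Gamma$ that vanishes on transferable functions also vanishes on $f$. Such a functional is a distribution on $\Omega$.

Let $\Gamma_2$ be any second partial derivative of $\Gamma$. By Lemma 7, $\Gamma_2$ annihilates every bump and all its derivatives. Fix one of the ellipsoids, and choose affine coordinates $y$ in which it is the unit ball. We have

$$\partial_y^\beta\big[\phi(|y|^2)\big]=(2y)^\beta\,\phi^{(|\beta|)}(|y|^2)+\sum_{|\beta'|<|\beta|}y^{\beta'}\phi_{\beta'}(|y|^2),$$

where each $\phi_{\beta'}$ is smooth and vanishes on $[1,\infty)$. Every smooth function vanishing on $[1,\infty)$ has an antiderivative with the same property. By induction on the degree, $\Gamma_2$ therefore annihilates $P(y)\phi(|y|^2)$ for every polynomial $P$ and every admissible $\phi$.

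Given a test function supported in the open ball, choose $\phi(|y|^2)$ equal to one on its support, and approximate the test function by polynomials in $C^\infty$ of the closed ball. This shows that $\Gamma_2=0$ in the ellipsoid. The ellipsoids cover the connected set $\Omega$, so $\Gamma$ is an affine function.

Testing against a bump centered at $m$ with nonzero integral gives $\Gamma(m)=0$. Hence $\int\Gamma f=\Gamma(m)=0$. ∎

*Proof of Theorem 1(b).* By Lemma 5, generic $A$ satisfies (R2). Probability densities $f\in C_c^\infty(\Omega)$ are dense in $\mathcal P$, so it suffices to approximate one of them. Let $m$ be its mean.

Since the ellipsoids cover $\Omega$, there is a uniformly convergent series $h$ of nonnegative bumps such that $h>0$ on $\Omega$ and $\int(1+\|v\|^2)h\le1$. Take $\psi$ from Lemma 8. Let $K\subset\Omega$ be a compact set containing the supports of $\psi$ and of its transfers. Choose a partial sum $h_0$ of the series with $h_0\ge h/2$ on $K$, and put

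$$\tilde f=\psi+4\eta h_0. \tag{13}$$

On $K$ we have $\tilde f\ge f+\eta h>0$. Outside $K$ we have $\tilde f=4\eta h_0\ge0$.

By Lemma 7, $h_0$ has nonnegative transfers $h_0'$, so $\tilde f'=\psi'+4\eta h_0'$ is a transfer of $\tilde f$. It is nonnegative outside $K$. By uniform convergence, it is also positive on $K$ once $O$ is close enough to the identity.

Evaluating (9) at $u=0$ shows that $\tilde f$ and $\tilde f'$ have the same mass. After normalization, they are the densities of laws $\nu$ and $\nu'$ with

$$P_{A',\nu'}=P_{A,\nu},$$

and $(A',\nu')\to(A,\nu)$ as $O\to\mathrm{Id}$. Moreover $|\tilde f-f|\le5\eta h$, so $\nu$ tends in $\mathcal P$ to the law with density $f$ as $\eta\to0$.

Finally, (R2) implies that two columns of $A$, say $a_1$ and $a_2$, are not proportional. Let $O$ rotate the first two coordinates by a small angle $\theta$. The first column of $A'$ is then $a_1\cos\theta+a_2\sqrt{m_2/m_1}\,\sin\theta$. Its direction runs through a continuum of values, so we obtain a continuum of inequivalent matrices. ∎

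Sections 5 and 6 used the size of $I$ only to verify (R1), (R2) and $J\le D-t$. For a given array, these conditions can be checked by a rank computation. For instance, three distinct directions span $F_1$ in the real stereo case [1], so the conclusion of Theorem 1(b) holds for every real stereo mixture with three or more distinct directions.

## 7 Conclusion

We determined, to leading order in the number of channels, how many generic source directions the local Gaussian model identifies when no two bins share their variances. The threshold is $I^2/\sqrt{12}$ for real mixtures and $I^2/\sqrt2$ for complex ones. Below it, moments of orders two and four suffice on an open dense set of variance laws. Above it, even the full mixture distribution fails on a dense set.

Our argument gives no rate for the $o(I^2)$ term, and the exact threshold for each $I$ remains open. We also do not claim that the moment fit in Algorithm 1 can be computed in polynomial time. It would be useful to know how close to the threshold an efficient algorithm can come.
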